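# Two shared variables suffice for integrating causal structures

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal structures learned from overlapping datasets can constrain variables that no dataset measures together. One might expect a small overlap to carry little such information. We show that two shared variables are already universal. For every formula in conjunctive normal form, we construct two partial ancestral graphs (PAGs) that share two variables and whose joint explanations correspond one to one with the satisfying assignments. Designated Boolean variables appear as causal edges between variables that are never measured together. Two shared variables can also single out one PAG containing any prescribed layered network, and they suffice to reconstruct regular feedforward networks that have no short cycles and mix their inputs. The results use only conditional independence and allow arbitrary latent variables. One shared variable never forces an edge between the datasets.

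## 1 Introduction

Studies of a single system often record different variables. Two laboratories may apply the same stimulus and record the same response while measuring different intermediate quantities. Tillman, Danks and Glymour [1] proposed that many causal relationships can be learned from such studies, provided that their variable sets overlap. Their ION algorithm takes one PAG per dataset and searches for all PAGs over the combined variables that agree with the inputs. In their real-data example only one PAG survives. This raises a basic question: how much can a small overlap determine, and which sets of graphs can be the answer?

Later work has concentrated on computing the answer, by pooling tests [2] or by translating the problem into satisfiability or answer set programming [3][4][5][6]. The known example of what a small overlap can force is a pair of chains, $X - A - Y$ and $X - B - Y$, which constrains the unmeasured pair $A,B$ [6][7]. Other evidence is discouraging. Piecemeal studies can lose causal information [8], and simulated output sets grow rapidly as the overlap shrinks [6]. Several methods therefore add assumptions about functional form [9][10]. For a single PAG with background knowledge, complete orientation was recently shown to be NP-hard [11].

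We prove three results about two datasets that share exactly two variables.

- **Reconstruction.** Suppose the datasets record alternate layers of a regular feedforward network that has no short cycles and mixes its inputs. They determine its directed edges up to isomorphism, and exactly if the network is asymmetric (Theorem 4.1).
- **Identification.** Every layered DAG is part of a network whose PAG is the only one consistent with the two datasets. The surrounding network does not depend on the edges to be identified (Theorem 4.3).
- **Universality.** Our main result is that the solution set of any formula is the output set of two such datasets (Theorem 4.4). This reverses the satisfiability encodings, solution for solution. It follows that two shared variables can express any constraint on adjacencies that arbitrarily many datasets with arbitrary overlaps can express (Corollary 4.5).

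The proofs rest on one observation. A directed path between the shared variables must interleave a path of the first input with a path of the second, and the absence of confounding in each input restricts the interleaving.

Section 2 fixes terminology. Section 3 develops the interleaving argument, and section 4 proves the results. Section 5 discusses their scope.

## 2 Formal preliminaries

A *structure* over a set of variables $\mathcal V$ is a DAG $H$ whose nodes include $\mathcal V$. Its other nodes are latent, and there may be any number of them. As in [1], there is no selection bias. Every node counts as its own ancestor.

For $U\subseteq\mathcal V$, the *projection* $H|U$ has an edge $u\to v$ if $H$ has a directed path from $u$ to $v$ with no interior node in $U$. It has an edge $u\leftrightarrow v$ if some node outside $U$ has such paths to both $u$ and $v$. A pair may carry both edges.

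An interior node of a path is a *collider* if both of its edges have arrowheads at it. A triple of consecutive nodes is *unshielded* if its ends are nonadjacent. A path is *inducing* if every interior node is a collider and an ancestor of an endpoint. We use three standard facts [12][13][5].

**(F1)** $H|U$ has the same ancestor relations on $U$ as $H$. Its m-separations are the d-separations of $H$ among $U$.

**(F2)** Two nodes of a projection $E$ are separated by no set if and only if an inducing path joins them. The *maximal ancestral graph* (MAG) of $E$ has one edge for each such pair $u,v$. The edge has a tail at $u$ if $u$ is an ancestor of $v$, and an arrowhead at $u$ otherwise. The MAG has the same separations as $E$.

**(F3)** MAGs with the same separations have the same adjacencies and unshielded colliders.

A PAG represents a class of MAGs with the same separations and displays the marks they share. For computational statements, a PAG is encoded by any one of its MAGs.

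Let input PAGs be given on sets $V_i$ with union $\mathcal V$. A structure *fits* them if, for each $i$, its d-separations among $V_i$ are exactly those of the $i$th input. The *output set* consists of the PAGs over $\mathcal V$ of all fitting structures. This is the set that ION is designed to return.

## 3 Integration of layered networks

A *layered network* has nodes $W,W',X,Y$ and nonempty layers $L_1,\dots,L_m$, with $m\ge4$. It has the edges $W\to X\leftarrow W'$, edges from $X$ to all of $L_1$, and edges from all of $L_m$ to $Y$. Every other edge goes from one layer to the next, and every layer node has a parent and a child. The two datasets measure

$$V_1=\{W,W',X,Y\}\cup L_1\cup L_3\cup\cdots,\qquad V_2=\{X,Y\}\cup L_2\cup L_4\cup\cdots .$$

They share only $X$ and $Y$. No edge between layers has both ends in one dataset.

Distinct layer nodes are *siblings* if they have a common parent in a layer. A *clique* is a nonempty set of layer nodes that are pairwise siblings. We write $\mathrm{ch}(v)$ for the children of $v$, and $\mathrm{gc}(v)$ for its grandchildren among the layers.

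The grandparent and sibling relations form the *profile* of the network. We also allow abstract profiles. These consist of a grandparent relation from each $L_t$ to $L_{t+2}$ that involves every node of both layers, and a symmetric sibling relation within each of $L_2,\dots,L_m$.

A profile defines a graph $D_i$ on $V_i$. It has directed edges from grandparents to grandchildren, from $X$ to the first layer of $V_i$, and from the last layer of $V_i$ to $Y$. It has bidirected edges between siblings. In addition, $D_1$ has $W\to X\leftarrow W'$. For a network $G$ we have $D_i=G|V_i$. The same two kinds of edge arise in undersampled time series [14].

Give $W,W'$ depth $-1$ and give $X$ depth $0$. Give the successive layers of $V_i$, and then $Y$, depths $1,2,\dots$. If all interior nodes of a path of $D_i$ are colliders, they have a common depth that is at least the depth of both ends. None of them is then an ancestor of an end. So all inducing paths are single edges, and $D_i$ is a MAG. The same argument applies to subgraphs of $D_i$, whatever the marks at $W$ and $W'$. Our inputs will be the PAGs of $D_1$ and $D_2$.

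A profile is *oriented* if:

**(O1)** every node of $L_4$ has two grandparents that are not siblings;

**(O2)** whenever $u$ and $v$ are siblings, $v$ has a grandparent or sibling that is neither $u$ nor a grandparent or sibling of $u$.

For the rest of this section the profile is oriented and $H$ is a fitting structure. We first show that the inputs determine both projections of $H$.

**Lemma 3.1** (projections). $H|V_2=D_2$. Also $H|V_1=D_1$, except that each of $W\to X$ and $W'\to X$ may be replaced or accompanied by a bidirected edge.

*Proof.* Let $E=H|V_i$, and let $M$ be its MAG. By (F3), $M$ has the adjacencies of $D_i$. By (F3) and (O2), siblings are joined by bidirected edges in $M$, so $E$ has no directed edge between siblings. We use the following claim.

$(*)$ *Suppose $w\to u\to v$ in $D_i$, and the edge between $w$ and $u$ in $M$ is into $u$. Then $u\to v$ is in $M$, and $u\leftrightarrow v$ is not in $E$.*

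The triple is an unshielded noncollider, which gives $u\to v$ in $M$. Take an inducing path of $E$ from $w$ to $u$. It is into $u$, since otherwise $u$ would be an ancestor of $w$. If $E$ contained $u\leftrightarrow v$, we could append this edge, or stop at $v$ if the path already meets $v$. Either gives an inducing path between the nonadjacent nodes $w$ and $v$. This proves $(*)$.

Let $i=1$. The unshielded collider $W\to X\leftarrow W'$ lets us apply $(*)$ in order of depth. Hence $E$ is a subgraph of $D_1$, up to the stated exception. Its inducing paths are therefore single edges, so it contains every adjacency of $M$.

Now let $i=2$. Every node of $V_2$ is an ancestor of $Y$. For $X$ this follows from the first case, and for depths at least $2$ it follows from (O1) and $(*)$. A node of $L_2$ is an unshielded noncollider between $X$ and a node of $L_4$, so it is an ancestor of one of them.

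Let $Z$ be the set of proper ancestors of $X$ in $H$. No node of $Z$ has a directed path to $Y$ that avoids $X$. Otherwise $H$ would have a path $X\leftarrow\cdots\leftarrow z\to\cdots\to Y$, which projects to a path of $H|V_1$ from $X$ to $Y$ that is into $X$. But only $W$ and $W'$ have edges into $X$, and they have no other neighbors.

Among the ancestors of $Y$, a path from $Z$ to a node outside $Z\cup\{X\}$ must therefore pass through $X$ and leave it along an edge out of $X$. A path that is active given $X$ uses only ancestors of $X$ and of its endpoints. So $X$ separates $Z$ from the remaining ancestors of $Y$. Since $D_2-X$ is connected and contains $Y$, it follows that $V_2\cap Z=\emptyset$.

For $b\in L_2$, the edge between $X$ and $b$ in $M$ is thus into $b$. Moreover, $X\leftrightarrow b$ is not in $E$, because the common cause would lie in $Z$ and reach $Y$ through $b$ without meeting $X$. By $(*)$, $E$ is a subgraph of $D_2$. Equality follows as before. □

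Let $K$ consist of the directed edges of $H|\mathcal V$ among $X$, $Y$ and the layers. Call a directed path of $K$ from $X$ to $Y$ a *route*. For a layer node $v$, follow each directed path out of $v$ until it first reaches the dataset that omits $v$. Let $N(v)$ be the set of nodes so reached.

By Lemma 3.1, every layer node is a descendant of $X$, while $W$ and $W'$ are not. This gives two properties.

**(R1)** A route contains exactly one node of each layer, and its nodes in $V_i$ form a directed path of $D_i$. Conversely, every directed path of $D_i$ avoiding $W,W'$ is a subsequence of a route.

**(R2)** $N(v)$ is a clique or is $\{Y\}$. Indeed, $v$ is a common cause of its members that their dataset does not measure.

In particular, $N(v)$ determines which layers come before $v$ and which come after it, and the answer is the same on all routes through $v$.

Say that routes are *in order up to $t$* if each begins with $X$ and nodes of $L_1,\dots,L_t$, in that order. If this holds and $t<m$, then the sets $N(p)$ for $p\in L_t$ have union $L_{t+1}$. The next two lemmas establish the order one layer at a time.

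**Lemma 3.2** (first layer). Suppose $|L_1|\ge2$ and, for some even $s\ge4$:

(a) for every $b\in L_2$ and even $t$ with $4\le t\le s$, the $D_2$-descendants of $b$ in $L_t$ do not form a clique;

(b) joining nodes of $L_2$ that have a common $D_2$-descendant in $L_s$ gives a connected graph.

Then routes are in order up to $1$.

*Proof.* Suppose that $b\in L_2$ comes before $L_1$. There are no siblings in $L_1$, so $N(b)=\{a\}$, and every route through $b$ later meets $a$. If $N(a)\subseteq L_t$ with $t\le s$, then by (R1) it contains every $D_2$-descendant of $b$ in $L_t$. This contradicts (a).

So $a$ comes after $L_s$. Every $D_2$-descendant $z\in L_s$ of $b$ then comes before $L_1$ and has $N(z)=\{a\}$. The same follows for every $D_2$-ancestor of $z$ in $L_2$. By (b), all routes meet $a$. But every node of $L_1$ lies on a route, which contradicts $|L_1|\ge2$. □

**Lemma 3.3** (next layer). Let routes be in order up to $t$, where $1\le t<m$. Suppose that for every $w\in L_{t+2}$, if that layer exists, the sets $N(p)$ over the grandparents $p$ of $w$ have empty intersection. Then routes are in order up to $t+1$.

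Whenever routes are in order up to $t+1<m$,

$$\mathrm{gc}(p)=\bigcup_{v\in N(p)}N(v)\qquad\text{for all }p\in L_t. \tag{1}$$

*Proof.* After $L_t$, a route enters $L_{t+1}$ or $L_{t+2}$. In the second case some $w\in L_{t+2}$ comes before $L_{t+1}$. A route from any grandparent $p$ to $w$ then meets no node of the other dataset between them. So $\emptyset\ne N(w)\subseteq N(p)$ for every such $p$, contrary to the hypothesis. Equation (1) follows from (R1). □

If routes are in order up to $m$, then $N(v)$ is the set of children of $v$ in $K$. It remains to locate the other edges of $H|\mathcal V$. Call siblings $u,v$ *confoundable* if $N(u)\cup N(v)$ is a clique or is $\{Y\}$.

**Lemma 3.4** (confounding). Let routes be in order up to $m$. In $H|\mathcal V$, the only neighbor of $W$ and of $W'$ is $X$, and every other bidirected edge joins confoundable siblings. If no siblings are confoundable, then $H$ has the same PAG over $\mathcal V$ as $K$ with $W\to X\leftarrow W'$ added.

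*Proof.* By Lemma 3.1, $W$ has no neighbor in $V_1$ other than $X$. An edge between $W$ and an even-layer node $v$ would be into $v$, and would make $W$ adjacent to the nodes of $N(v)$ in $H|V_1$. So there is no such edge. The same holds for $W'$.

Consider any other edge $u\leftrightarrow v$. It does not meet $X$ or $Y$, since it would then appear in $D_1$ or $D_2$. Suppose $u$ and $v$ belong to different datasets, with $u$ in the earlier layer. Then the dataset of $u$ has a bidirected edge from $u$ to a node of $N(v)$, which has greater depth. This is impossible. So $u$ and $v$ belong to one dataset, and are siblings. In the other dataset their common cause confounds all of $N(u)\cup N(v)$, so they are confoundable.

Finally, the marks at $W$ and $W'$ affect no separation, since neither node is interior to any path. □

## 4 Identification and universality results

### 4.1 Regular networks

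We begin with networks that need no special construction. A layered network is *$r$-regular* if the bipartite graph between any two consecutive layers is $r$-regular. It *mixes* if some node $h$, in an odd layer between $L_3$ and $L_{m-2}$, is a descendant of all of $L_2$ and an ancestor of all of $L_{m-1}$.

**Theorem 4.1** (reconstruction). Let $G$ be an $r$-regular layered network that mixes, with $r\ge2$. Suppose its layers contain no cycle of length $4$ or $6$, ignoring directions. Then for every structure that fits $G|V_1$ and $G|V_2$:

(i) $K$ is obtained from $G-\{W,W'\}$ by permuting nodes within the layers of one dataset;

(ii) apart from the edges at $W$ and $W'$, only siblings in $L_m$ can be confounded.

If the directed graph on $L_1\cup\dots\cup L_{m-1}$ has no nontrivial automorphism, then $K=G-\{W,W'\}$. In that case, for fixed $r$, $G$ can be computed from the inputs in polynomial time.

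*Proof.* Call $\mathrm{ch}(v)$ a *family* when $v\in L_1\cup\dots\cup L_{m-1}$. The absence of short cycles has three consequences.

- Distinct nodes have distinct families, and every clique outside $L_1$ lies in a family. So cliques have at most $r$ nodes, with equality only for families.
- A directed path of length at most three within the layers is determined by its ends.
- A family contained in $\mathrm{gc}(v)$ is the family of a child of $v$.

Two grandparents reached through different parents are distinct and are not siblings, which gives (O1). If $u,v$ are siblings through $p$, take another parent of $v$ and another child of that parent. This node is neither $u$ nor a sibling of $u$, which gives (O2).

*The first layer.* A node of $L_2$ has at least $r^2$ descendants in every layer from $L_4$ on. A child of $h$ is a descendant of all of $L_2$. By Lemma 3.2, routes are in order up to $1$.

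*The second layer.* If $h$ came before $L_2$, then $N(h)\subseteq N(a)$ for all $a\in L_1$. These cliques cover $L_2$, so one node would be a sibling of all the others. The argument for (O2) rules this out. Hence $h$ comes after $L_2$, and so does the last odd layer. Thus $N(b)\ne\{Y\}$ for $b\in L_2$.

Fix $a\in L_1$ and walk from $a$ to $L_m$ in $G$, choosing children uniformly at random. By (R1), the odd nodes of the walk lie on a route. So the walk always meets one of the at most $r$ cliques $N(b)$ with $b\in N(a)$.

The walk visits a given node of $L_3$ with probability at most $r^{-2}$, and a given node of $L_4$ with probability at most $r^{-3}$. The latter bound persists in later layers, because the probability at a node is the average of the probabilities at its parents. So each $N(b)$ is met with probability at most $1/r$, with equality only if it lies in $L_3$.

It follows that $|N(a)|=r$ and that $N(b)\subseteq L_3$ for all $b\in N(a)$. Routes are therefore in order up to $2$, and $N(a)=\mathrm{ch}(\varphi(a))$ for some $\varphi(a)\in L_1$. By (1), $N(a)$ determines $\mathrm{gc}(a)$, which determines $a$. So $\varphi$ permutes $L_1$.

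*Later layers.* Suppose routes are in order up to $t+1<m$, and $N(v)=\mathrm{ch}(\varphi(v))$ for a permutation $\varphi$ of $L_t$. By (1), the $r$ cliques $N(u)$ with $u\in N(v)$ cover the $r^2$ grandchildren of $v$. They must be the families of the children of $v$. Writing $N(u)=\mathrm{ch}(\varphi(u))$, we get $\varphi(N(v))=\mathrm{ch}(v)$. So $\varphi$ maps $L_{t+1}$ onto itself.

Each node of $L_{t+2}$ now lies in exactly $r$ of the sets $N(u)$, while a node of $L_{t+3}$ has $r^2$ grandparents. Lemma 3.3 puts routes in order up to $t+2$.

By induction, routes are in order up to $m$. For $v\in L_t$ and $u\in L_{t+1}$,

$$v\to u\text{ in }K\iff\varphi(v)\to u\text{ in }G\iff v\to\varphi(u)\text{ in }G,$$

where the last equivalence requires $t\le m-2$. Applying $\varphi$ to the layers with the parity of $m-1$ proves (i). The union of two distinct families is not a clique, so Lemma 3.4 proves (ii).

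*The asymmetric case.* Apply $\varphi$ to the layers with the parity of $m-1$, and $\varphi^{-1}$ to the other layers below $L_m$. By the displayed equivalences, this is an automorphism of the first $m-1$ layers. If there is no nontrivial one, then $\varphi$ is the identity.

To compute $G$, recover each $D_i$ from its adjacencies, using distance from $X$. The cliques of size $r$ represent the unmeasured nodes below $L_m$. The children of such a node are the members of its clique, and its parents in the layers are the nodes $v$ for which $\mathrm{gc}(v)$ contains the clique. Each input thus yields a copy of the first $m-1$ layers, and one input also yields the edges into $L_m$. The unique isomorphism between the copies names every node. It can be found in polynomial time because the degrees are bounded [15]. □

Networks satisfying the regularity, cycle and mixing hypotheses exist for every $r\ge2$. Take a connected $2r$-regular graph of girth at least seven [16], orient it along an Euler tour, and unroll it in time. With enough time steps, each connected component of the result provides suitable layers.

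### 4.2 Arbitrary layered networks

We now remove the regularity assumption by adding auxiliary variables. A *payload* is a DAG with nodes in layers $5,\dots,m-1$, where $m\ge7$, and with edges only from one layer to the next. Some payload nodes may be designated *choosers* or *literals*. These are needed only in section 4.3. The *completion* of a payload is built in three steps.

1. **Tails.** From each payload node that is neither a chooser nor a literal, run a directed path of new nodes to layer $m$. Add a node $g^*$ to layer $5$, with two such paths. The nodes of these paths, other than their starting points, are *tail nodes*.

2. **Private parents.** For $t=m,m-1,\dots,6$, give every non-chooser in $L_t$ two new parents in $L_{t-1}$ that have no other children.

3. **Ring.** Let $k=|L_5|$, so that $k\ge6$, and put $q=2k+1$. Call the pairs $e=\{j,j+1\}\subseteq\mathbb Z_q$ *links*. Set $L_1=\{a_j\}$, $L_2=\{b_j\}$, $L_3=\{c_e\}$ and $L_4=\{d_j\}$, with edges
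$$a_j\to b_j,\qquad b_j\to c_e\to d_j\quad(j\in e).$$
Partition $\mathbb Z_q$ into blocks $\beta(g)$, one for each $g\in L_5$. Take $\beta(g^*)=\{0,3,7\}$. List the other $2k-2$ residues in increasing order, and pair the $i$th with the $(i+k-1)$th. Members of a block are then at cyclic distance at least three. Add $d_j\to g$ for $j\in\beta(g)$, and attach $W,W',X,Y$.

The $d_j$ serve as private parents of the nodes of $L_5$. The ring forces the two datasets to align, and the private parents carry this alignment through the later layers.

**Lemma 4.2** (alignment). Suppose that each chooser lies in $L_6$, has at least two parents, and has, for each of its siblings, a parent which that sibling lacks. Take the profile of the completion, possibly with extra grandchildren assigned to payload nodes. This profile is oriented. In every fitting structure, routes are in order up to $m$, and $N(v)=\mathrm{ch}(v)$ for every layer node $v$ that is not a chooser.

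*Proof.* There are no siblings in $L_2$ or $L_5$, and (O1) holds. Siblings in $L_3$ or $L_4$ have different sets of grandparents of equal size. A non-chooser in a layer beyond $L_5$ has a grandparent with no other grandchild. For a chooser, use the block of the parent that its sibling lacks. This proves (O2).

The $D_2$-descendants of $b_j$ in $L_4$ are $d_{j-1},d_j,d_{j+1}$, so Lemma 3.2 applies with $s=4$. The sets $N(a_j)$ are singletons that cover $L_2$. Hence $N(a_j)=\{b_{\pi(j)}\}$ for some permutation $\pi$.

Each $c_e$ has two grandparents, so Lemma 3.3 puts routes in order up to $2$. By (1), $N(b_{\pi(j)})=\{c_e:j\in e\}$. Each $c_e$ lies in two of these sets, while each $d_j$ has three grandparents. So routes are in order up to $3$, and (1) gives

$$\{j-1,j,j+1\}=\bigcup\{\pi(e):d_j\in N(c_e)\}.$$

A three-element union of links is an arc, so $\pi^{-1}$ maps three-element arcs to three-element arcs. Links are the two-element intersections of such arcs. Hence $\pi$ is a rotation or a reflection, and $N(c_e)=\{d_{\pi(j)}:j\in e\}$.

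The grandparents of $g\in L_5$ are the $c_e$ for which $e$ meets $\beta(g)$. Two of these links are disjoint, so routes are in order up to $4$. If $g\in N(d_{\pi(j)})$, then by (1) both links at $j$ meet $\beta(g)$. The spacing within blocks forces $j\in\beta(g)$. Thus $N(d_i)=\{g\}$ exactly when $i\in\pi(\beta(g))$.

Blocks have at most three elements, and nodes of $L_6$ have at least four grandparents. So routes are in order up to $5$. By (1), the indices of the grandparents of any node of $L_6$ form a union of sets $\pi(\beta(g))$. For the two children of $g^*$, these index sets intersect in $\beta(g^*)$, which is therefore also such a union. All other blocks are pairs, so $\pi(\beta(g^*))=\beta(g^*)$. The three gaps $3$, $4$ and $q-7$ are distinct, so $\pi$ is the identity. Equation (1) now gives $N(g)=\mathrm{ch}(g)$ on $L_5$.

Finally, suppose that routes are in order up to $t$, where $5\le t<m$, and that $N=\mathrm{ch}$ on the non-choosers of $L_t$. A node of $L_{t+2}$ has two private parents, each with a private parent. The $N$-sets of these two grandparents are different singletons. So routes are in order up to $t+1$. If $t+1<m$, applying (1) at a private parent gives $N(v)=\mathrm{ch}(v)$ for each non-chooser $v\in L_{t+1}$. If $t+1=m$, both sets are $\{Y\}$. □

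Without choosers, the alignment leaves no freedom.

**Theorem 4.3** (identification). Let $P$ be any DAG with $n$ nodes in $\ell\ge2$ layers and edges only from one layer to the next. Then $P$ is an induced subgraph of a layered network $G$ with $O(2^\ell n)$ nodes such that the output set of $G|V_1$ and $G|V_2$ is a single PAG, that of $G$. Every edge of $P$ is directed in this PAG. The rest of $G$ does not depend on the edges of $P$.

*Proof.* Let $G$ be the completion of $P$, with no choosers or literals. A node, its tail and their private ancestors number $O(2^\ell)$, and the ring has $O(|L_5|)$ nodes. By Lemma 4.2, every fitting structure has $K=G-\{W,W'\}$.

No siblings are confoundable. The children of two siblings in $L_3$ are three consecutive nodes $d_j$, which do not form a clique. Siblings in $L_4$ have different children in $L_5$, where there are no siblings. Later siblings are payload or tail nodes outside $L_m$. Each of the two has a tail node as a child, and these two children have no common parent.

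By Lemma 3.4 the output set is the PAG of $G$. Since $G$ has no triangles, applying (F3) forward from the collider at $X$ fixes every mark except those at $W$ and $W'$. □

With $\ell=2$, one arrangement of $O(n)$ variables identifies each of the $2^{n^2}$ patterns of direct effects from $n$ variables of one dataset to $n$ variables of the other. Two shared variables can thus force $\Theta(|\mathcal V|^2)$ edges between pairs that are never measured together.

The theorem also covers any DAG, split between the datasets in any way, once its edges are subdivided. Place its nodes in topological order in layers of the required parity, and replace each edge by a path. Subdivision cannot be avoided in general. Suppose that $a,a'$ belong only to the first dataset and $b,b'$ only to the second, with $a\to a'\to b$ and $a\to b'\to b$. Then adding or deleting $a\to b$ changes neither projection.

### 4.3 Universality

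Choosers let us prescribe the entire output set.

**Theorem 4.4** (universality). Let $\Phi$ be a formula in conjunctive normal form, with nonempty clauses, whose variables include $x_{ij}$ for $1\le i,j\le n$. In polynomial time one can construct two PAGs that share exactly two variables, with variables $A_1,\dots,A_n$ only in one and $B_1,\dots,B_n$ only in the other, such that:

(i) the output set is in bijection with the satisfying assignments of $\Phi$;

(ii) the PAG for an assignment $\sigma$ has $A_i\to B_j$ if $\sigma(x_{ij})=1$, and no edge between $A_i$ and $B_j$ otherwise;

(iii) every output PAG is the PAG of a DAG without latent variables.

*Proof.* Call the variables of $\Phi$ and their literals *original*. Add variables $y_1,\dots,y_n$ and $s_0,\dots,s_n$. Let $\Gamma$ consist of the clauses

- $z\vee\bar z$, for every variable $z$;
- $s_0\vee\kappa$, for every clause $\kappa$ of $\Phi$;
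- $\bar s_i\vee\bar x_{ij}\vee y_j$ and $\bar s_i\vee x_{ij}\vee\bar y_j$, for $1\le i,j\le n$.

For $0\le i\le n$, let $\Lambda_i$ contain all original literals, $s_i$, all $\bar s_h$ with $h\ne i$, and all $\bar y_j$. If $i\ge1$, let it also contain all $y_j$.

*The inputs.* Take $m=9$. Layer $8$ of the payload has one node for each clause of $\Gamma$. Layer $7$ has one node for each literal, which points to the clauses containing it. Let $B_j$ be the literal $y_j$. Layer $6$ has choosers $A_0,\dots,A_n$, which have no children yet, and *helpers*. Layer $5$ has nodes $p_0,\dots,p_n$ and $p'_1,\dots,p'_n$. The remaining edges are as follows, with a new helper $u$ at each use.

- For each two distinct, noncomplementary literals $\lambda,\mu$, add $\lambda\leftarrow u\to\mu$.
- Add $p_i\to A_i$, and add $p_i\to u\to\lambda$ for each $\lambda\in\Lambda_i$.
- Add $A_0\leftarrow p'_i\to A_i$, and add $p'_i\to u\to\lambda$ for each non-original literal $\lambda$.

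Take the profile of the completion, with two additions. Make every clause a grandchild of every chooser, and make every original literal a grandchild of every $p'_i$. The inputs are the resulting $D_1$ and $D_2$. They have polynomial size because $m$ is constant. Two distinct literals are siblings exactly when they are not complementary.

Lemma 4.2 applies. Each chooser has at least two payload parents, each other node of $L_6$ has at most one, and $A_i$ is the only chooser that is a child of $p_i$.

*Each assignment gives a fitting structure.* Let $\sigma$ satisfy $\Phi$. We identify assignments with their sets of true literals. For $i\ge1$, let $T_i\subseteq\Lambda_i$ be the assignment that extends $\sigma$ and has $y_j=\sigma(x_{ij})$ for all $j$. Let $T_0\subseteq\Lambda_0$ be the assignment that is opposite to $\sigma$ on every original variable. Form $G_\sigma$ from the completion by adding $A_i\to\lambda$ for all $\lambda\in T_i$.

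Each $T_i$ satisfies $\Gamma$, so the grandchildren of $A_i$ are exactly the clauses. Since $T_i\subseteq\Lambda_i$, the node $p_i$ gains no grandchildren. The node $p'_i$ gains exactly the original literals. No $T_i$ contains complementary literals, so no new siblings arise. Thus $G_\sigma$ has the required profile and fits the inputs.

*Each fitting structure gives an assignment.* By Lemma 4.2, only the sets $N(A_i)$ remain to be determined. Equation (1) at $p_i$ shows that $N(A_i)$ contains only members of $\Lambda_i$ and tail nodes. Equation (1) at $A_i$ shows that the children of its members are exactly the clauses. This excludes tail nodes and shows that $N(A_i)$ meets every clause of $\Gamma$. By (R2), it contains no complementary pair. So $N(A_i)$ is an assignment within $\Lambda_i$ that satisfies $\Gamma$.

For $i\ge1$, this assignment has $s_0=0$ and $s_i=1$. Its original part $\sigma_i$ therefore satisfies $\Phi$, and it has $y_j=\sigma_i(x_{ij})$. By (1) at $p'_i$, every original literal lies in $N(A_0)\cup N(A_i)$. Each $\sigma_i$ is thus opposite to the original part of $N(A_0)$. So all the $\sigma_i$ equal one assignment $\sigma$, and $K=G_\sigma-\{W,W'\}$.

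*No siblings are confoundable.* The proof of Theorem 4.3 covers pairs with no chooser or literal. Four cases remain.

- If one member is a tail node, its child has no siblings and is not a child of the other member.
- If the pair is $A_0,A_i$, their children include complementary literals.
- If the pair is a chooser and a helper $u\to\lambda$, the first tail node of $u$ has $\lambda$ as its only sibling. The chooser has a literal child other than $\lambda$.
- If both are literals, they belong to different variables $z,z'$. Their children $z\vee\bar z$ and $z'\vee\bar z'$ are not siblings.

By Lemma 3.4, every fitting structure has the PAG of some $G_\sigma$. Different assignments give different adjacencies, which proves (i) and (iii). As in Theorem 4.3, all edges between layers are directed in these PAGs, which proves (ii). □

Up to a polynomial increase in size, neither more datasets nor larger overlaps can express further constraints on adjacencies.

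**Corollary 4.5** (simulation). Take any input PAGs, with any overlaps, and lists $A_1,\dots,A_n$ and $B_1,\dots,B_n$ of their variables. Let $\mathcal F$ be the set of $A$–$B$ adjacency matrices that occur in the output set. In polynomial time one can construct two PAGs as in Theorem 4.4 whose output set has exactly the matrices in $\mathcal F$.

*Proof.* A matrix lies in $\mathcal F$ if and only if some MAG over the combined variables has that matrix and has marginals Markov equivalent to the inputs. Marginal MAGs are computable by reachability searches for inducing paths [13], and Markov equivalence is decidable in polynomial time [17]. The Cook–Levin construction therefore gives a formula whose solutions, restricted to the $x_{ij}$, form $\mathcal F$. Apply Theorem 4.4. □

The frequency of an edge in the output set has been proposed as a measure of confidence [6]. It is hard even to approximate.

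**Corollary 4.6** (complexity). For two inputs sharing two variables, deciding whether the output set is nonempty is NP-complete, and counting it is #P-hard. Even given a fitting DAG and one of its edges, it is NP-hard to distinguish the following cases:

(a) the PAG of this DAG is the whole output set;

(b) the edge occurs in fewer than 1% of the output PAGs.

*Proof.* The first two claims follow from Theorem 4.4(i) and the verification procedure in the preceding proof. For the last, take a formula $\Psi$ in conjunctive normal form. Add a variable $x_{11}$ and seven other new variables. Let $\Phi$ have the clauses $x_{11}\vee\kappa$ for $\kappa\in\Psi$, and $\bar x_{11}\vee\bar z$ for every variable $z\ne x_{11}$. Exactly one solution has $x_{11}=1$, and it supplies the DAG and the edge $A_1\to B_1$. There are $128$ further solutions for each solution of $\Psi$. □

The number two cannot be reduced.

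**Proposition 4.7** (one shared variable). If two inputs share at most one variable, then some output PAG has no edge between $V_1\setminus V_2$ and $V_2\setminus V_1$.

*Proof.* Choose a MAG $M_i$ for each input, and let $M$ be their union. Every cycle lies in one $M_i$, and every path between two nodes of $V_i$ lies in $M_i$. So $M$ is ancestral, and replacing its bidirected edges by latent parents gives a fitting structure.

An inducing path from $u\in V_1\setminus V_2$ to $v\in V_2\setminus V_1$ would pass through the shared node $s$. By symmetry, suppose $s$ is an ancestor of $v$. The last interior node lies in $V_2$. If it is an ancestor of $u$, then it is an ancestor of $s$, so in every case it is an ancestor of $v$. But its edge to $v$ has an arrowhead at it, which is impossible in an ancestral graph. □

## 5 Conclusions

With one shared variable, two datasets never force an edge between them. With two, they can determine an entire network, or restrict its unmeasured edges to any family described by a formula. The strength of an overlap depends on the paths that run between the shared variables as well as on their number.

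The results also bear on the conflicts that [1] identifies as the main obstacle to larger applications. The inputs of Theorem 4.4 always agree on their overlap, where they say only that $X$ and $Y$ are dependent. Deciding whether they conflict is nevertheless coNP-complete, so reconciling tests on shared variables is not enough. Because the fitting graphs $G_\sigma$ have no latent variables, these conclusions also hold when the combined variables are assumed causally sufficient, as in [6].

Our results concern correct input PAGs, and give no finite-sample guarantee. Theorem 4.1 applies to networks as they stand, whereas Theorems 4.3 and 4.4 require auxiliary variables with a particular structure. In all three, the shared variables have many neighbors. We leave open how far reconstruction without auxiliary variables extends to irregular networks and to arbitrary splits of the variables.

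## References

[1] R. E. Tillman, D. Danks, and C. Glymour. Integrating locally learned causal structures with overlapping variables. In *Advances in Neural Information Processing Systems 21*, 2008.

[2] R. E. Tillman and P. Spirtes. Learning equivalence classes of acyclic models with latent and selection variables from multiple datasets with overlapping variables. In *Proceedings of AISTATS*, 2011.

[3] S. Triantafillou, I. Tsamardinos, and I. Tollis. Learning causal structure from overlapping variable sets. In *Proceedings of AISTATS*, 2010.

[4] A. Hyttinen, P. O. Hoyer, F. Eberhardt, and M. Järvisalo. Discovering cyclic causal models with latent variables: a general SAT-based procedure. In *Proceedings of UAI*, 2013.

[5] S. Triantafillou and I. Tsamardinos. Constraint-based causal discovery from multiple interventions over overlapping variable sets. *Journal of Machine Learning Research*, 16:2147–2205, 2015.

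[6] P. Nair, P. Bhandari, M. Abavisani, S. Plis, and D. Danks. ION-C: Integration of overlapping networks via constraints. arXiv:2411.04243, 2024.

[7] I. Tsamardinos, S. Triantafillou, and V. Lagani. Towards integrative causal analysis of heterogeneous data sets and studies. *Journal of Machine Learning Research*, 13:1097–1157, 2012.

[8] C. Mayo-Wilson. The limits of piecemeal causal inference. *The British Journal for the Philosophy of Science*, 65:213–249, 2014.

[9] A. Dhir and C. M. Lee. Integrating overlapping datasets using bivariate causal discovery. In *Proceedings of AAAI*, 2020.

[10] H. Suzuki, K. Kanamori, T. Takagi, T. Pham, T. N. Maeda, and S. Shimizu. I-CAM-UV: Integrating causal graphs over non-identical variable sets using causal additive models with unobserved variables. arXiv:2603.03207, 2026.

[11] T.-Z. Wang and Z.-H. Zhou. Complete causal structure identification with background knowledge is NP-hard in the presence of latent variables. arXiv:2612.24476, 2026.

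[12] T. Verma and J. Pearl. Equivalence and synthesis of causal models. In *Proceedings of UAI*, 1990.

[13] T. Richardson and P. Spirtes. Ancestral graph Markov models. *Annals of Statistics*, 30:962–1030, 2002.

[14] D. Danks and S. Plis. Learning causal structure from undersampled time series. In *NIPS Workshop on Causality*, 2013.

[15] E. M. Luks. Isomorphism of graphs of bounded valence can be tested in polynomial time. *Journal of Computer and System Sciences*, 25:42–65, 1982.

[16] P. Erdős and H. Sachs. Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl. *Wissenschaftliche Zeitschrift der Martin-Luther-Universität Halle-Wittenberg*, 12:251–257, 1963.

[17] R. A. Ali, T. S. Richardson, and P. Spirtes. Markov equivalence for ancestral graphs. *Annals of Statistics*, 37:2808–2837, 2009.
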